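\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LoC}{\mathrm{LoC}}
\newcommand{\Var}{\mathrm{Var}}
\begin{document}

\title{On the Optimal Decay Rate of Loss-of-Credibility in Real-time Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point serves $N$ flows with per-packet deadlines over unreliable links. Flow $i$ loses credibility when fewer than $q_iT$ of its last $T$ packets arrive on time. Guo and Hou optimized a Brownian approximation of the resulting loss-of-credibility (LoC). We study the actual LoC, which can be made to decay exponentially in $T$ when $q$ is inside the capacity region and costs grow subexponentially.

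We give an explicit exponent $E(q)$, computed by at most $N$ scalar maximizations, that no policy can exceed. For a window whose position is known in advance, $E(q)$ is the exact optimal exponent of the failure probability, for arbitrary links and requirements. For sliding windows, a weighted debt policy that does not depend on $T$ attains $E(q)$ in three classes of networks: equal links with arbitrary requirements, arbitrary links with at most two requirement levels, and arbitrary links with requirements near any positive point of the capacity boundary. The remaining sliding-window cases are left open. We also exhibit networks in which the policy derived from the Brownian approximation misses the optimal exponent by a factor of at least order $N$.
\end{abstract}

\section{Introduction}

A controller that tracks a remote process needs enough recent samples, and a good long-run delivery ratio does not guarantee them. Guo and Hou \cite{GH} captured this need by charging a \emph{loss-of-credibility} (LoC) whenever flow $i$ has fewer than $q_iT$ timely deliveries in the last $T$ intervals. They replaced the delivery counts by Gaussian variables and designed a policy, called MDVF, for the resulting mean-variance problem.

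A network that is meant to be reliable operates strictly inside its capacity region. There, a shortage is a rare event, and its probability is not governed by means and variances. The designer needs to know how fast the LoC can decay with $T$, and how to schedule to obtain that rate. In coding theory, the corresponding object is the reliability function of a channel.

This paper identifies that function. Let $\tau$ be the number of slots in an interval, and let $\gamma_i$ be the geometric number of transmissions that a packet of client $i$ needs. Define
\begin{align}
E(q):=\min_{S\neq\emptyset}\ \sup_{u\ge0}\Big\{&\sum_{i\in S}(1-q_i)\log\E e^{u\gamma_i}\notag\\
&-\log\E e^{u(\sum_{i\in S}\gamma_i-\tau)^+}\Big\},\label{eq:E}
\end{align}
where $u$ ranges over the values for which the expectations are finite. This number is positive exactly in the interior of the capacity region of Hou, Borkar, and Kumar \cite{HBK}. There, only the at most $N$ sets formed by the clients with the largest requirements need to be examined.

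Assume that all reliabilities and requirements lie in $(0,1)$, and that costs grow subexponentially. Theorem~\ref{thm:limit} shows that no policy makes the LoC decay with an exponent larger than $E(q)$. It also shows that $E(q)$ is exactly the optimal exponent for a single window known in advance, in every such network.

Sliding windows are harder, because every interval belongs to $T$ windows that may call for different priorities. Theorems~\ref{thm:policy} and~\ref{thm:optimal} show that sliding nevertheless costs nothing in the exponent in three cases: when the links are equal, when the requirements take at most two values, and when $q$ is near a boundary point with positive coordinates. The second case covers the requirement patterns simulated in \cite{GH}. The third covers heavy traffic without the resource pooling assumption of \cite{GH}. One policy then attains $E(q)$ as $T\to\infty$, without knowing $T$. For unequal links with three or more requirement levels, away from the boundary, we obtain only a lower bound on the exponent and a linear test for when it equals $E(q)$.

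Finally, Theorem~\ref{thm:mdvf} shows that the Brownian approximation can mislead. In a family of networks that satisfy the assumptions of \cite{GH}, the optimal exponent is a constant, while that of MDVF is $O(1/N)$.

Section~\ref{sec:model} gives the model. Section~\ref{sec:limit} derives the fundamental limit. Section~\ref{sec:policy} presents the policy, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:mdvf} compares it with MDVF. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude.

\section{System Model}\label{sec:model}

We use the model of \cite{GH}. An access point (AP) serves the clients $\cN=\{1,\dots,N\}$. Time is divided into intervals of $\tau\ge1$ slots. Every client gets one packet at the start of each interval, and the packet expires at the end of it. In each slot the AP transmits at most one pending packet and learns the outcome at once. A transmission to client $i$ succeeds with probability $p_i\in(0,1)$, independently of all others. Equivalently, the packet needs $\gamma_i$ transmissions, where the $\gamma_i$ are independent geometric variables with means $1/p_i$, drawn afresh in each interval.

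A \emph{policy} may randomize, idle, use the entire past, and depend on $T$. Its behavior within one interval is a \emph{rule}. A rule \emph{serves $S$ first} if it transmits to a client in $S$ whenever one is pending. A \emph{priority order} is the rule that always transmits to the first pending client on a list. Let $x\in\{0,1\}^N$ be the delivery vector of an interval, and let $L:=\one-x$ be its loss vector.

Let $X_i(t)$ count the deliveries to client $i$ in the first $t$ intervals. Client $i$ has a requirement $q_i\in(0,1)$, and we write $\ell:=\one-q$. Its shortage is
\[
\theta_i(t):=\big(q_iT-X_i(t)+X_i(t-T)\big)^+/p_i .
\]
Its cost function $C_i$ is nondecreasing, with $C_i(0)=0$, $C_i(y)>0$ for $y>0$, and $\log C_i(y)=o(y)$ as $y\to\infty$. This includes the quadratic cost simulated in \cite{GH} and the indicator of a shortage. The LoC of a policy is
\[
\LoC_T:=\limsup_{n\to\infty}\frac1n\sum_{t=T+1}^{T+n}\sum_{i}\E\,C_i(\theta_i(t)),
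\]
and $\LoC_T^*$ is its infimum over all policies.

We also consider a single window. Let $F^S_T(y)$ be the minimum, over all policies, of the probability that $X_i(T)<y_iT$ for some $i\in S$. Put $F_T:=F_T^{\cN}$.

Let $\Gamma_S:=\sum_{i\in S}\gamma_i$. The \emph{capacity region} consists of the vectors $q\ge0$ with
\begin{equation}
\sum_{i\in S}q_i/p_i\le\E\min(\Gamma_S,\tau)\quad\text{for all }S\subseteq\cN.\label{eq:capacity}
\end{equation}
These are exactly the vectors with $q\le\E x$ for some random priority order \cite{HBK}.

A \emph{level set} of a vector $y$ is a nonempty set $S$ such that $y_i>y_j$ for all $i\in S$ and $j\notin S$. Level sets are nested, and $\cN$ is one of them. We write $S+j$ for $S\cup\{j\}$. Adding a scalar to a vector adds it to every entry.

\section{The Fundamental Limit}\label{sec:limit}

Let $\lambda_i(u):=\log\E e^{u\gamma_i}$. It is convex, and it increases from $0$ to $\infty$ on $[0,\bar u_i)$, where $\bar u_i:=-\log(1-p_i)$. For a nonempty set $S$, let $\bar u_S:=\min_{i\in S}\bar u_i$. Let $\lambda_S(u)$ be the vector with entries $\lambda_i(u)$ on $S$ and zeros elsewhere. Define the \emph{overflow} $O_S:=(\Gamma_S-\tau)^+$, and let $P_S:=\Prb(O_S=0)$. For $0\le u<\bar u_S$, put
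\begin{align*}
\psi_S(u)&:=\log\E e^{uO_S},\qquad h_S(u):=\one\cdot\lambda_S(u)-\psi_S(u),\\
G_S(u)&:=\ell\cdot\lambda_S(u)-\psi_S(u)=h_S(u)-q\cdot\lambda_S(u).
\end{align*}
With $E_S(q):=\sup_uG_S(u)$, definition (\ref{eq:E}) reads $E(q)=\min_SE_S(q)$.

The starting point extends the workload conservation law of \cite{HBK} from means to generating functions.

\begin{lemma}\label{lem:cons}
Under any rule, $\E e^{\lambda_S(u)\cdot L}\ge e^{\psi_S(u)}$. Equivalently, $\E e^{-\lambda_S(u)\cdot x}\ge e^{-h_S(u)}$. Equality holds if the rule serves $S$ first.
\end{lemma}
\begin{proof}
Let $W_i$ be $\gamma_i$ minus the number of transmissions to client $i$, and let $W(S):=\sum_{i\in S}W_i$. Delivered packets have $W_i=0$. Given the AP's observations, the $W_i$ of the lost packets are independent and distributed as $\gamma_i$, by memorylessness. Hence $\E e^{\lambda_S(u)\cdot L}=\E e^{uW(S)}$. Finally, $W(S)\ge O_S$, with equality if $S$ is served first.
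\end{proof}

We record three consequences.

(P1) The function $h_S$ is strictly increasing, and $h_S\le h_{S'}$ on $[0,\bar u_{S'})$ if $S\subseteq S'$. A direct computation gives
\[
h_S(u)=\tau u-\log\big(1+e^{-\one\cdot\lambda_S(u)}\,\E(e^{u\tau}-e^{u\Gamma_S})^+\big).
\]
Thus $h_S(u)\le\tau u$. Equality holds if $|S|\ge\tau$, and it always holds in the limit $u\uparrow\bar u_S$.

(P2) Serving $S$ and then $j\notin S$ gives
\[
e^{\psi_{S+j}}=P_{S+j}+e^{\lambda_j}\big(e^{\psi_S}-P_{S+j}\big),
\]
where $\psi_\emptyset:=0$. Also, $P_{S+j}<P_S$ whenever $P_S>0$.

(P3) Number the clients of $S$ so that $p_1\le\dots\le p_n$, and serve them in the order $n,\dots,1$. The lost packets then form a set $\{1,\dots,k\}$. Hence $e^{\psi_S}=\sum_{k=0}^nb_ke^{\lambda_1+\dots+\lambda_k}$ for constants $b_k\ge0$, with $b_0=P_S$.

The function $G_S$ is a difference of convex functions. The next lemma shows that it nevertheless has a single peak.

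\begin{lemma}\label{lem:uni}
Let $p_1\le\dots\le p_n$ and $m\in[0,1]^n$. Let $b_0,\dots,b_n\ge0$ be not all zero. On $[0,\bar u_1)$, define
\[
f:=\sum_{i=1}^nm_i\lambda_i-\log\sum_{k=0}^nb_ke^{\lambda_1+\dots+\lambda_k}.
\]
Either $f$ is constant, or $f''(u)<0$ whenever $f'(u)=0$. In particular, every critical point is a global maximum, and $f'(u)<0$ implies that $f$ is strictly decreasing on $[u,\bar u_1)$.
\end{lemma}
\begin{proof}
Fix $u$ with $f'(u)=0$, and let $\mu_i:=\lambda_i'(u)=1/(1-(1-p_i)e^u)$. Then $\mu_1\ge\dots\ge\mu_n>0$ and $\lambda_i''(u)=\mu_i^2-\mu_i$. Put $s_j:=\sum_{i\le j}\mu_i$ and $w_j:=\sum_{i\le j}\mu_i^2$. Let $K$ take the value $j$ with probability proportional to $b_je^{\lambda_1(u)+\dots+\lambda_j(u)}$. Then $M:=\E s_K=\sum_im_i\mu_i$, and
\[
f''(u)=\sum_im_i\mu_i^2-\E w_K-\Var(s_K).
\]
Choose $k\ge1$ with $s_{k-1}\le M\le s_k$. Maximizing $\sum_im_i\mu_i(\mu_i-\mu_k)$ term by term gives
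\begin{equation}
\sum_im_i\mu_i^2\le w_k-\mu_k(s_k-M).\label{eq:knap}
\end{equation}

Next, let $y_j:=w_j+s_j^2$. Since $y_j-y_{j-1}=2s_j(s_j-s_{j-1})$, the polygon through the points $(s_j,y_j)$ has strictly increasing slopes. So $y_j\ge y_k+2s_k(s_j-s_k)$, with equality only for $j\in\{k-1,k\}$. Taking expectations and subtracting $M^2$, we get
\[
\E w_K+\Var(s_K)\ge w_k-(s_k-M)^2 .
\]
Therefore $f''(u)\le(s_k-M)(s_{k-1}-M)\le0$.

Suppose $f''(u)=0$. Then $K\in\{k-1,k\}$ and $M\in\{s_{k-1},s_k\}$, so $K$ is deterministic. Equality in (\ref{eq:knap}) forces $m_i=1$ when $p_i<p_k$, and $m_i=0$ when $p_i>p_k$. Thus $f$ is a constant plus a multiple of $\lambda_k$. The multiple is zero because $f'(u)=0$.
\end{proof}

By (P1), $G_S(u)\to-\infty$ as $u\uparrow\bar u_S$. By (P3) and Lemma~\ref{lem:uni}, $G_S$ has a unique maximizer, with $G_S'>0$ before it and $G_S'<0$ after it. Moreover, $G_S(0)=0$, and $G_S'(0)$ is the slack in (\ref{eq:capacity}). So $E(q)>0$ if and only if all constraints (\ref{eq:capacity}) are strict. As a finite supremum of affine functions, $E_S$ is continuous on the positive orthant.

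\begin{lemma}\label{lem:level}
If $E(q)>0$, then every set $S$ with $E_S(q)=E(q)$ is a level set of $q$.
\end{lemma}
\begin{proof}
Assume $S\ne\cN$, and let $u>0$ maximize $G_S$. If $P_S=0$, then $|S|>\tau$. By (P1), $G_{S+j}(v)<G_S(v)$ for $v>0$ and $j\notin S$, which contradicts minimality. So $P_S>0$. Put $\omega:=1-P_Se^{-\psi_S(u)}\in(0,1)$. We show that $\ell_i\le\omega<\ell_j$ for $i\in S$ and $j\notin S$.

Let $i$ have the largest $\ell_i$ in $S$. If $S=\{i\}$, then $G_S'(u)=0$ gives $\ell_i=\omega$. Otherwise let $S':=S\setminus\{i\}$, and suppose that $\ell_i>\omega$. Define
\begin{align*}
z_0&:=\log(e^{\psi_{S'}}-P_S),& z_1&:=z_0+\lambda_i,\\
f&:=\ell\cdot\lambda_{S'}-\ell_iz_0,& \kappa(z)&:=\ell_iz-\log(P_S+e^z).
\end{align*}
By (P2), $G_{S'}=f+\kappa(z_0)$ and $G_S=f+\kappa(z_1)$. The function $\kappa$ is concave, with $\kappa'(z_1(u))=\ell_i-\omega>0$. So $\kappa$ increases strictly up to $z_1(u)$, and $f'(u)<0$. By (P3), Lemma~\ref{lem:uni} applies to $f/\ell_i$, so $f$ decreases strictly after $u$. Now take $v\in(0,\bar u_{S'})$.
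\begin{itemize}
\item If $v\le u$, then $G_{S'}(v)<G_S(v)$.
\item If $v>u$ and $z_0(v)\le z_1(u)$, then $G_{S'}(v)<G_S(u)$.
\item Otherwise $z_0(v)=z_1(v')$ for some $v'\in(u,v)$, since $z_1>z_0$ and $z_1\to\infty$ at $\bar u_S$. Then $G_{S'}(v)<G_S(v')$.
\end{itemize}
Hence $E_{S'}<E_S$, a contradiction. So $\ell_i\le\omega$ on $S$.

Next, suppose that $\ell_j\le\omega$ for some $j\notin S$. This time let $z_0:=\log(e^{\psi_S}-P_S)$, $f:=\ell\cdot\lambda_S-\omega z_0$, and $\kappa(z):=\omega z-\log(P_S+e^z)$. Then $G_S=f+\kappa(z_0)$, and $\kappa$ is maximal at $z_0(u)$. So $f'(u)=0$. Lemma~\ref{lem:uni} applies to $f/\omega$ by the first part, and shows that $f$ is maximal at $u$. For $v>0$, (P2) gives $e^{\psi_{S+j}}>P_S+e^{z_0+\lambda_j}$. Hence
\[
G_{S+j}(v)<f(v)+\kappa\big(z_0(v)+\lambda_j(v)\big)\le G_S(u),
\]
again a contradiction.
\end{proof}

We can now bound the performance of all policies.

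\begin{lemma}\label{lem:conv}
For every nonempty $S$, every $q\in(0,1]^S$, and every $\epsilon>0$,
\[
\liminf_{T\to\infty}\tfrac1T\log F_T^S(q+\epsilon)\ge-E_S(q).
\]
\end{lemma}
\begin{proof}
We use induction on $|S|$. We may assume that the policy always serves $S$ first. Indeed, any other slot can be given to a pending packet of $S$, while the original policy is simulated on the same variables $\gamma_i$. This never removes a delivery in $S$.

If some $q_i=1$, failure is certain. If $E_S(q)=0$, then $\E\sum_{i\in S}X_i(T)/p_i\le T\sum_{i\in S}q_i/p_i$, and Markov's inequality bounds the failure probability away from zero. So assume that $q<1$ and that the maximizer $u$ of $G_S$ is positive.

When $t$ intervals remain, let $r:=qT-X(T-t)$, and define
\[
g_{t,r}(v):=t\,h_S(v)-r\cdot\lambda_S(v).
\]
By Lemma~\ref{lem:cons}, $e^{-g_{t,r}(v)}$ is a martingale for every $v$. Stop when, for the first time, $r_i\le0$ or $r_i\ge t$ for some $i\in S$. There are at most $(T+1)^{N+1}$ stopping states $\xi=(t,r)$, and
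\[
\sum_\xi\Prb(\xi)\,e^{-g_\xi(v)}=e^{-TG_S(v)}\quad\text{for all }v .
\]

Let $\xi_T$ give the largest term at $v=u$. Take a subsequence that realizes the lower limit and along which $\xi_T/T$ converges. Denote the limit by $(t,r)$, so that $0\le r_i\le t$, and write $g:=g_{t,r}$. Then
\[
-\tfrac1T\log\Prb(\xi_T)\to J:=E_S(q)-g(u).
\]
No term exceeds the sum, so $J+g(v)\ge G_S(v)$ for all $v$, with equality at $u$. Hence $g'(u)=G_S'(u)=0$. If $t=0$, then $g\equiv0$. If $t>0$, apply Lemma~\ref{lem:uni} to $g/t$. In both cases $g(u)=\max g\ge0$.

It remains to show that failure has conditional probability at least $e^{-Tg(u)-o(T)}$ given $\xi_T$. If $r_i=t$ for some $i$, the margin $\epsilon T$ makes failure certain for large $T$. Otherwise $t>0$, and $S':=\{i\in S:r_i>0\}$ is a proper subset of $S$. It is nonempty, because $h_S$ is strictly increasing while $g$ has a maximum at $u$. We claim that
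\begin{equation}
t\,h_{S'}(v)-r\cdot\lambda_{S'}(v)\le g(u),\qquad 0\le v<\bar u_{S'}.\label{eq:drop}
\end{equation}
For $v<\bar u_S$ this follows from $h_{S'}\le h_S$. For $v\ge\bar u_S$, the left side is at most the concave function $k(v):=t\tau v-r\cdot\lambda_{S'}(v)$. By (P1),
\[
k(u)\ge g(u)\ge\lim_{v'\uparrow\bar u_S}g(v')=k(\bar u_S).
\]
Concavity gives $k(v)\le k(\bar u_S)\le g(u)$, which proves (\ref{eq:drop}).

Thus $tE_{S'}(r/t)\le g(u)$. The induction hypothesis, applied to $S'$ and $r/t$ with margin $\epsilon/2$ over the remaining intervals, completes the proof.
\end{proof}

\begin{theorem}\label{thm:limit}
For all $\tau\ge1$ and $p,q\in(0,1)^N$,
\begin{align*}
\lim_{T\to\infty}-\tfrac1T\log F_T(q)&=E(q),\\
\limsup_{T\to\infty}-\tfrac1T\log\LoC^*_T&\le E(q).
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:conv}, applied to $q-\epsilon$, and the continuity of $E$ give $F_T(q)\ge e^{-TE(q)-o(T)}$. Conditioning on the history before each window shows that
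\[
\LoC^*_T\ge F_T(q-\epsilon)\min_iC_i(\epsilon T).
\]
Letting $T\to\infty$ and then $\epsilon\downarrow0$ proves the second claim.

It remains to bound $F_T(q)$ from above. Fix a small $\epsilon>0$. When $t$ intervals remain, let $r:=(q+\epsilon)T-X(T-t)$, and serve the clients in decreasing order of $r_i$. The clients that have not met their requirements form the set $A:=\{i:r_i>\epsilon T\}$. Define
\[
U_S:=\sup_u\big[t\,h_S(u)-r\cdot\lambda_S(u)\big],\qquad\Phi:=\sum_{\emptyset\ne S\subseteq A}e^{-U_S}.
\]
Stop when $A$ is empty, or when $U_S<\epsilon T$ for some nonempty $S\subseteq A$. Failure can only follow a stop of the second kind, at which $\Phi\ge e^{-\epsilon T}$.

Before stopping, $U_S=tE_S(r/t)$ and $\epsilon T<r_i<t$ on $A$. The restriction of $r/t$ to $A$ therefore lies in
\[
\Big\{y\in[\epsilon,1]^A:\min_{S\subseteq A}E_S(y)\ge\epsilon\Big\},
\]
a compact subset of $(0,1)^A$. The condition that $S$ is not a level set of $y$ is closed. So Lemma~\ref{lem:level}, applied to the clients in $A$, gives a constant $\delta>0$ with the following property. Every $S\subseteq A$ that is not a level set of $r$ has $e^{-U_S}\le e^{-\delta\epsilon T}\Phi$.

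Consider one interval, and keep $u$ at the current maximizer for $S$. The term $e^{-U_S}$ is multiplied by at most $e^{h_S(u)-\lambda_S(u)\cdot x}$. This factor is bounded by a constant, by (P1). If $S$ is a level set of $r$, it is served first, and the factor has mean one by Lemma~\ref{lem:cons}. When $A$ shrinks, terms are only removed.

Hence $\Phi$ grows in expectation by a factor $1+O(e^{-\delta\epsilon T})$ per interval. For large $T$, Markov's inequality gives
\[
F_T(q)\le2^{N+1}e^{\epsilon T-TE(q+\epsilon)} .
\]
Now let $\epsilon\downarrow0$.
\end{proof}

\section{An Online Scheduling Policy}\label{sec:policy}

The policy in the last proof aims at one known window. We now give a policy for all windows at once. From here on, assume that $E(q)>0$.

Fix weights $a\in(0,\infty)^N$. For each nonempty $S$, let $u_S(a)$ be the unique solution of $a\cdot\lambda_S(u)=1$. Define
\begin{equation}
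R(a):=\min_SG_S\big(u_S(a)\big).\label{eq:R}
\end{equation}
Clearly $R(a)\le E(q)$. Also, $R(a)>0$ when all weights are large, since $G_S'(0)>0$.

Suppose $R(a)>0$. The \emph{weighted largest-debt-first} (WLDF) policy keeps a debt for each client, with $d_i(0)=0$ and
\[
d_i(t):=\big(d_i(t-1)+c_i-x_i(t)\big)^+,\quad c_i:=q_i+R(a)\,a_i .
\]
In each interval it serves the clients in decreasing order of $z_i:=d_i/a_i$, breaking ties arbitrarily.

Policies of this form are well known \cite{HBK,DdV}. What matters here is the choice of $a$ and $c$. Debt accrues faster than $q_i$ requires, and the excess is proportional to the weight. A shortage therefore forces a weighted debt above $R(a)T$.

Good weights can be sought by linear programming. For $0<R\le E(q)$, the set $\{u:G_S(u)\ge R\}$ is an interval $[u_S^-,u_S^+]$. So $R(a)\ge R$ if and only if
\begin{equation}
a\cdot\lambda_S(u_S^-)\le1\le a\cdot\lambda_S(u_S^+)\quad\text{for all }S\neq\emptyset.\label{eq:LP}
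\end{equation}

\section{Performance Analysis of the WLDF Policy}\label{sec:analysis}

We first show that the policy attains the exponent $R(a)$ in every network.

\begin{theorem}\label{thm:policy}
Let $R(a)>0$ and $\rho\in(0,1)$. There is a constant $M$ such that, under WLDF, for all $t\ge T\ge1$,
\[
\Prb\big(\theta_i(t)>0\text{ for some }i\big)\le Me^{-\rho R(a)T}.
\]
Consequently, $\liminf_{T}-\frac1T\log\LoC_T\ge R(a)$.
\end{theorem}
\begin{proof}
Let $\eta^S:=\lambda_S(u_S(a))$ and $Y_S:=\eta^S\cdot d$. Then $Y_S$ is an average of the $z_i$, $i\in S$, with positive weights $a_i\eta_i^S$. Let $w$ be the smallest of these weights over all $S$ and $i\in S$. In one interval each $z_i$ changes by at most $\Delta:=R(a)+\max_i1/a_i$.

Call $S$ \emph{good} if it is a level set of $z$ and $\min_{i\in S}z_i>\Delta$. A good set is served first, and its debts are not truncated. So $Y_S$ changes by $\eta^S\cdot(c-x)$. By Lemma~\ref{lem:cons},
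\[
\E e^{\eta^S\cdot(c-x)}=e^{R(a)-G_S(u_S(a))}\le1 .
\]
The variable $\eta^S\cdot x$ is not constant, and there are finitely many sets and orders. Strict Jensen's inequality therefore gives $\delta>0$ with $\E e^{\rho\eta^S\cdot(c-x)}\le1-\delta$ whenever $S$ is good.

Choose $\kappa>0$ with $2^Ne^{\Delta-\kappa}\le\delta/2$. Starting from $b_1:=0$, define
\[
D_k:=\frac{b_k+\kappa}{\rho w},\qquad b_{k+1}:=b_k+\rho D_k+\kappa .
\]
Consider the Lyapunov function $\Phi:=\sum_{S\neq\emptyset}\exp(\rho Y_S+b_{|S|})$. It is at least $e^{\rho z_{\max}}$, where $z_{\max}:=\max_iz_i$.

Suppose $z_{\max}>D_N+\Delta$. Let $S$ be a set of size $k$ that is not good. We claim that its term is at most $e^{-\kappa}\Phi$. If $\min_Sz<z_{\max}-D_k$, then
\[
\rho Y_S+b_k\le\rho z_{\max}-\rho wD_k+b_k=\rho z_{\max}-\kappa .
\]
Otherwise $\min_Sz>\Delta$, so some $j\notin S$ has $z_j\ge\min_Sz$. Then $Y_{S+j}\ge Y_S-D_k$, and the term of $S+j$ is at least $e^{\kappa}$ times that of $S$. This proves the claim.

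No term grows by more than a factor $e^\Delta$ in one interval. Hence the expected next value of $\Phi$ is at most $(1-\delta/2)\Phi$ when $z_{\max}>D_N+\Delta$. In all other states the next value is bounded by a constant. It follows that $M:=\sup_t\E\Phi(t)<\infty$.

Finally, $d_i(t)\ge c_iT-X_i(t)+X_i(t-T)$. So $\theta_i(t)>0$ implies $z_i(t)>R(a)T$, and Markov's inequality gives the first claim. The second follows because $\theta_i(t)\le T/p_i$ and $\rho<1$ is arbitrary.
\end{proof}

The next theorem is the main result on sliding windows.

\begin{theorem}\label{thm:optimal}
Let $E(q)>0$, and assume one of the following.
\begin{enumerate}
\item[(i)] All $p_i$ are equal.
\item[(ii)] The $q_i$ take at most two distinct values.
\item[(iii)] For some $\delta>0$, $\min_iq_i\ge\delta$ and $E(q)\le E_0$, where $E_0>0$ is a constant that depends only on $p$, $\tau$, and $\delta$.
\end{enumerate}
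Then there are weights with $R(a)=E(q)$. Consequently,
\[
\lim_{T\to\infty}-\tfrac1T\log\LoC_T^*=E(q),
\]
and WLDF with these weights attains this exponent.
\end{theorem}

Since $E$ is continuous and vanishes on the capacity boundary, (iii) holds for all interior vectors near any boundary point with positive coordinates. Any number of constraints may be tight at that point. By Theorems~\ref{thm:limit} and~\ref{thm:policy}, we only need to construct the weights. We write $E:=E(q)$.

\subsection{Equal Links}

\begin{proof}[Proof under (i)]
Let $B$ be binomial with parameters $\tau$ and $p_1$, and let $P$ be its law. A set of size $k$ that is served first receives $\min(k,B)$ packets. In terms of $\beta:=\lambda_1(u)\in[0,\infty)$, we have $h_S=-\log\E e^{-\beta\min(k,B)}$.

Let $\bar d:=-\log P(B=0)=\tau\bar u_1$, and note that $E<\bar d$ by (P1). For real $k\ge0$ and $0<d<\bar d$, define
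\[
g(k,d):=\min\big\{\E_Q\min(k,B):D(Q\|P)\le d\big\},
\]
where $D$ is relative entropy. The function $g$ is concave in $k$ and convex in $d$.

For $k>0$, consider the law proportional to $e^{-\beta\min(k,B)}P$. Its relative entropy increases from $0$ to $\bar d$ as $\beta$ increases. By the Gibbs variational formula \cite{DE}, the law $Q$ of this form with relative entropy $d$ attains $g(k,d)$. Moreover, for $\beta>0$,
\begin{equation}
h_S=\min_d\,\big[\beta\,g(|S|,d)+d\big].\label{eq:gibbs}
\end{equation}
Since $\pi(k,d):=Q(B>k)$ is a supergradient of $g(\cdot,d)$ at $k$, we have $g(k,d)=\int_0^k\pi(k',d)\,dk'$.

The key fact is that $\pi(k,d)$ is convex in $d$. Let $M(\beta):=\E e^{\beta(k-B)^+}$. Then $\pi=P(B>k)/M$. Also, $m:=M'/M=k-g(k,d)$ is concave and increasing in $d$. Now
\[
\frac{d(1/M)}{dm}=-\Big(\frac{MM''}{M'}-M'\Big)^{-1}.
\]
The expression in parentheses is positive. Its derivative in $\beta$ is $M\,(M''/M')'$, which is nonnegative because $M'$ is log-convex. So $1/M$ is a decreasing convex function of $m$, and hence a decreasing convex function of $d$.

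Let $\Delta_k(d):=g(k,d)-g(k-1,d)$ for $k=1,\dots,N$. These numbers are nonnegative and nonincreasing in $k$. Each $\Delta_k$ is convex in $d$, and is either strictly decreasing or identically zero.

Since $E_S(q)\ge E$, taking $d=E$ in (\ref{eq:gibbs}) at the maximizing $\beta$ gives $\sum_{i\in S}q_i\le g(|S|,E)$ for every $S$. Thus $q$ is weakly submajorized by $\Delta(E)$. For nonnegative vectors, this means that $q=\Pi\Delta(E)$ for a doubly substochastic matrix $\Pi$ \cite[Ch.~2]{MOA}.

Each entry of $\Pi\Delta(d)$ is convex in $d$, and it is strictly decreasing because $q_i>0$. Let $-a_i<0$ be a subgradient of the $i$-th entry at $d=E$. Then, for all $S$ and $d$,
\[
\sum_{i\in S}\big(q_i-a_i(d-E)\big)\le\sum_{i\in S}(\Pi\Delta(d))_i\le g(|S|,d).
\]
At $u_S(a)$ we have $\beta=1/\sum_{i\in S}a_i$. Substituting into (\ref{eq:gibbs}) gives $h_S\ge\beta\sum_{i\in S}q_i+E$. That is, $G_S(u_S(a))\ge E$.
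\end{proof}

\subsection{Two Requirement Levels}

With unequal links the functions $\lambda_i$ are not proportional, and the argument above does not apply. We first reduce the number of sets in (\ref{eq:R}).

For a priority order $\sigma$ and a vector $\eta\ge0$, let $H_\sigma(\eta):=-\log\E_\sigma e^{-\eta\cdot x}$. This function is concave. Its gradient is the mean of $x$ under the \emph{tilted law}, which has density $e^{H_\sigma(\eta)-\eta\cdot x}$. Put
\[
H:=\max_\sigma H_\sigma,\qquad G(\eta):=H(\eta)-q\cdot\eta .
\]
By Lemma~\ref{lem:cons}, $G(\lambda_S(u))=G_S(u)$.

Only the first $\tau$ positions of an order are ever used. Each of those clients is delivered with positive probability.

Let $\eta\ne0$ have support $S$. Every order that attains $H(\eta)$ serves $S$ first. Otherwise, one of its first $\tau$ clients lies outside $S$ and precedes a client of $S$. Moving $S$ to the front would then lose no delivery in $S$, and would gain one with positive probability.

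Now let $\eta$ minimize $G$ on the simplex $\Sigma_a:=\{\eta\ge0:a\cdot\eta=1\}$. Its directional derivatives within $\Sigma_a$ are nonnegative. The minimax theorem gives a probability distribution $\nu$ on the maximizing orders, and a real number $s$, such that
\begin{equation}
\bar x:=\sum_\sigma\nu_\sigma\nabla H_\sigma(\eta)\ge q-sa,\ \text{with equality on }S.\label{eq:kkt}
\end{equation}
If $\eta=\lambda_S(u)$, then differentiating in $u$ gives
\begin{equation}
G_S'(u)=-s\,a\cdot\lambda_S'(u).\label{eq:sign}
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $a=\alpha_1q+\alpha_0\ell$, where $\alpha_0,\alpha_1\ge0$ are not both zero. Then
\[
\min_{\Sigma_a}G=R(a)=\min_AG_A(u_A(a)),
\]
where $A$ ranges over the level sets of $q$.
\end{lemma}
\begin{proof}
Take a minimizer $\eta$ with support $S$, and take $\nu$ and $s$ as in (\ref{eq:kkt}). Let $A:=\{i\in S:\bar x_i>0\}$, which is nonempty. We claim that $A$ is a level set of $\bar x$, and that every order used by $\nu$ serves $A$ first.

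If $A\ne S$, some client of $S$ is beyond position $\tau$ in all these orders. Their first $\tau$ clients then lie in $S$, and hence in $A$. So $\bar x$ vanishes outside $A$, and the claim holds. If $A=S$, then $x_j\le x_i$ for $i\in A$ and $j\notin A$. In some order used by $\nu$, client $i$ is delivered in the last slot with positive probability. So $\bar x_j<\bar x_i$, and again the claim holds.

By (\ref{eq:kkt}), $A$ is also a level set of $y:=q-sa$, and $0<y_i<1$ on $A$. Write
\[
y_i=(1-s\alpha_1)\,q_i+(-s\alpha_0)(1-q_i).
\]
Suppose that $1-s\alpha_1\le-s\alpha_0$. Then all $y_i\le0$ if $s\ge0$, and all $y_i\ge1$ if $s<0$. Both are impossible. So $y_i$ is a strictly increasing function of $q_i$, and $A$ is a level set of $q$.

Let $\eta^A:=\lambda_A(u_A(a))\in\Sigma_a$. Every order used by $\nu$ attains both $H(\eta)$ and $H(\eta^A)$. By concavity,
\[
G(\eta^A)\le G(\eta)+(\bar x-q)\cdot(\eta^A-\eta)=G(\eta).
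\]
The equality holds because $\bar x-q=-sa$ on $S$. Since $\Sigma_a$ contains $\lambda_{S'}(u_{S'}(a))$ for every nonempty $S'$, the lemma follows.
\end{proof}

\begin{proof}[Proof under (ii)]
If all $q_i$ are equal, scale $a\propto q$ so that $u_{\cN}(a)$ maximizes $G_{\cN}$, and apply Lemma~\ref{lem:reduce}. Otherwise $q$ has two level sets, $A$ and $\cN$. For $\alpha\in[0,1]$, let $a^\alpha:=(1-\alpha)q+\alpha\ell$. For $S\in\{A,\cN\}$, define the nonempty compact interval
\[
K_S(\alpha):=\{a^\alpha\cdot\lambda_S(u):G_S(u)\ge E\}.
\]
If $K_A(\alpha)$ and $K_{\cN}(\alpha)$ share a point $\kappa$, then $a=a^\alpha/\kappa$ works by Lemma~\ref{lem:reduce}.

Suppose that they never meet. By continuity, $K_A(\alpha)$ lies either always below or always above $K_{\cN}(\alpha)$. Take $\alpha=0$ in the first case and $\alpha=1$ in the second. Let $a:=a^\alpha/\kappa$, $u:=u_A(a)$, and $u':=u_{\cN}(a)$. By the intermediate value theorem, we can choose $\kappa$ strictly between the two intervals so that $G_A(u)=G_{\cN}(u')$.

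By Lemma~\ref{lem:reduce}, both $\eta:=\lambda_A(u)$ and $\eta':=\lambda_{\cN}(u')$ minimize $G$ on $\Sigma_a$. Let $(\nu,s,\bar x)$ and $(\nu',s',\bar x')$ be given by (\ref{eq:kkt}). By (\ref{eq:sign}) and unimodality, $s>0>s'$ in the first case, and $s<0<s'$ in the second.

Fix an order $\sigma$ used by $\nu$. We may assume that it lists $A$ first. Its outcome is determined by the number $n$ of delivered packets. The log-likelihood ratio of the tilted law at $\eta'$ to that at $\eta$ is
\[
\Lambda(n)=H(\eta')-H(\eta)+(\eta-\eta')\cdot x .
\]
We regard this formula as defined for all $0\le n\le N$. Since $a\cdot\eta=a\cdot\eta'$, we have $u'<u$. So $\Lambda$ increases up to $n=|A|$ and decreases afterwards.

\emph{First case: $a\propto q$.} Here $H(\eta)=H(\eta')$, so $\Lambda(n)\ge0$ for $n\le|A|$. Each client of $A$ is therefore lost at least as often under the tilt $\eta'$. With $w:=\lambda_A'(u')$, this gives $w\cdot\nabla H_\sigma(\eta')\le w\cdot\nabla H_\sigma(\eta)$.

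For any order $\sigma'$, the proof of Lemma~\ref{lem:cons} shows that
\[
w\cdot\big(\one-\nabla H_{\sigma'}(\eta')\big)=e^{-\psi_{\cN}(u')}\,\E_{\sigma'}\big[W(A)e^{u'O_{\cN}}\big].
\]
Since $W(A)\ge O_A$, the right side is smallest when $A$ is served first. Hence $w\cdot\bar x'\le w\cdot\nabla H_\sigma(\eta')$. Averaging over $\nu$ gives $w\cdot(q-s'a)\le w\cdot(q-sa)$. So $s'\ge s$, a contradiction.

\emph{Second case: $a\propto\ell$.} Here $\psi_A(u)=\psi_{\cN}(u')$, so $\Lambda(N)=0$. Thus $\Lambda$ changes sign at most once, from negative to positive. So $n$ is stochastically larger under the tilt $\eta'$, and $\nabla H_\sigma(\eta')\ge\nabla H_\sigma(\eta)$.

Let $w:=\lambda_{\cN}'(u')$. By Lemma~\ref{lem:cons}, every order has $w\cdot\nabla H_\sigma(\eta')=h_{\cN}'(u')=w\cdot\bar x'$. Averaging over $\nu$ gives
\[
w\cdot(q-s'a)\ge w\cdot\bar x\ge w\cdot(q-sa).
\]
So $s'\le s$, again a contradiction.
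\end{proof}

\subsection{Heavy Traffic}

\begin{proof}[Proof under (iii)]
Suppose that no such $E_0$ exists. Then there are vectors $q^n\ge\delta$ with $0<E_n:=E(q^n)\to0$, none of which admits weights with $R(a)=E_n$. We may assume that $q^n\to q^0$. The limit lies in the capacity region, so $q^0\in[\delta,1)^N$. Call a nonempty set \emph{tight} if (\ref{eq:capacity}) holds for it with equality at $q^0$.

By (P2), adding $j$ to $S$ changes the slack in (\ref{eq:capacity}) by $(P_{S+j}-q^0_j)/p_j$. So a tight set $S$ has $q_i^0\ge P_S$ for $i\in S$, and $0<q_j^0\le P_{S+j}<P_S$ for $j\notin S$. The tight sets are therefore level sets. Denote them by $S_1\subsetneq\dots\subsetneq S_m$.

Let $v_k:=-G_{S_k}''(0)$, evaluated at $q^0$. It is positive by Lemma~\ref{lem:uni}. We claim that $v_1<\dots<v_m$. Take a random priority order with $\E x\ge q^0$. For a tight set $S$,
\[
\E W(S)=\sum_{i\in S}\frac{\E L_i}{p_i}\le\sum_{i\in S}\frac{1-q^0_i}{p_i}=\E O_S .
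\]
So $W(S)=O_S$ almost surely, and $\E x_i=q_i^0$ on $S$. Equality therefore holds in Lemma~\ref{lem:cons}. Differentiating it twice at $u=0$ gives $v_k=\Var(Y_k)$, where $Y_k:=\sum_{i\in S_k}L_i/p_i$.

If $Y_k>0$, all slots were spent on $S_k$, and $Z:=Y_{k+1}-Y_k$ takes its largest value $Z_{\max}$. Hence $\mathrm{Cov}(Y_k,Z)=\E Y_k\,(Z_{\max}-\E Z)>0$. This proves the claim.

Now evaluate all functions $G_S$ at $q^n$. For $S=S_k$, as $u\to0$ and $n\to\infty$,
\[
G_S(u)-uG_S'(u)=-\int_0^uyG_S''(y)\,dy\sim\tfrac12v_ku^2 .
\]
At the maximizer of $G_S$, the left side equals $E_S(q^n)\ge E_n$. Let $u_k$ be the smallest point at which it equals $E_n$. Then $G_S'(u_k)\ge0$, so $G_S(u_k)\ge E_n$. Moreover, $u_k\sim\sqrt{2E_n/v_k}$.

With $S_0:=\emptyset$, set $a_i:=\alpha_k/\sqrt{2E_n}$ on $S_k\setminus S_{k-1}$, and $a_i:=1/\sqrt{2E_n}$ for all other clients. Choose the $\alpha_k$ to solve the triangular system $a\cdot\lambda_{S_k}(u_k)=1$, $1\le k\le m$. As $n\to\infty$, with $v_0:=0$,
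\[
\alpha_k\to\frac{\sqrt{v_k}-\sqrt{v_{k-1}}}{\sum_{i\in S_k\setminus S_{k-1}}1/p_i}>0 .
\]
So the weights are positive for large $n$, and $G_S(u_S(a))\ge E_n$ for all tight sets.

For any other set, $G_S'(0)$ has a positive limit, and $u_S(a)$ has order $\sqrt{E_n}$. So $G_S(u_S(a))$ has order $\sqrt{E_n}$ and eventually exceeds $E_n$. Thus $R(a)=E_n$ for large $n$, a contradiction.
\end{proof}

\section{Comparison with the MDVF Policy}\label{sec:mdvf}

The Brownian analysis prescribes the long-run timely-throughputs
\[
\bar X_i^*=q_i+\frac{p_i}{N}\Big(\E\min(\Gamma_{\cN},\tau)-\sum_j\frac{q_j}{p_j}\Big),
\]
and MDVF attains them \cite[Theorem~1 and Corollary~1]{GH}. This prescription divides the spare slots equally. However, an outage of a given length costs a high-rate flow more packets than a low-rate flow. The next theorem shows the effect on the actual LoC.

\begin{theorem}\label{thm:mdvf}
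Let $\tau=1$, $N\ge2$, and $p_i=1/2$ for all $i$. Let $q_1=1/8$, and $q_j=1/(8(N-1))$ for $j>1$. Then WLDF with suitable weights attains the optimal exponent
\[
E(q)=\tfrac34\log3-\log2>0.13 .
\]
Every policy with $\E X_1(t)/t\to\bar X_1^*$, including MDVF, has
\[
\limsup_{T\to\infty}-\tfrac1T\log\LoC_T\le\frac{2\log2}{N+2}.
\]
\end{theorem}
\begin{proof}
By (P1), $h_S(u)=u$ for all $S$, so the minimum in (\ref{eq:E}) is attained at $\cN$. Maximizing $u-\lambda_1(u)/4$ gives the stated value, and Theorem~\ref{thm:optimal}(i) applies.

Here $\bar X_1^*=(N+2)/(8N)$. No constraint for a proper subset is tight at $\bar X^*$, so the pooling assumption of \cite{GH} holds.

Fix $\kappa\in(2/(N+2),1)$, and then $y$ with $(1-\kappa)\bar X_1^*<y<1/8$. Let $m:=\lceil\kappa T\rceil$. Averaged over $t$, the mean of $X_1(t-m)-X_1(t-T)$ is at most $(1-\kappa)\bar X_1^*T$. By Markov's inequality, this count is at most $yT$ with time-averaged probability at least $\delta:=1-(1-\kappa)\bar X_1^*/y>0$.

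Independently of that count, $\gamma_1>1$ in each of the next $m$ intervals with probability $2^{-m}$. Hence
\[
\LoC_T\ge\delta\,2^{-m}\,C_1\big((1/8-y)T\big).
\]
Let $T\to\infty$ and then $\kappa\downarrow2/(N+2)$.
\end{proof}

For $N\ge9$, the LoC of MDVF in this network thus exceeds the optimum by a factor that is exponential in $T$. This does not contradict the theorems of \cite{GH}, which concern the Gaussian surrogate.

\section{Related Work}\label{sec:related}

Hou, Borkar, and Kumar \cite{HBK} introduced the network model, proved the conservation law for mean workloads, and showed that debt policies achieve the capacity region. They also observed that feasibility can be checked on sets sorted by requirement. Lemmas~\ref{lem:cons} and~\ref{lem:level} extend those two facts to the large-deviations scale. Du and de Veciana \cite{DdV} studied the feasibility regions of weighted policies with truncated debts in a more general model.

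Work on short-term performance in this model has mainly used second-order statistics. Singh, Hou, and Kumar \cite{SHK} bounded debts at the iterated-logarithm scale on the capacity boundary. Hou \cite{Hou} treated equal links, and Guo and Hou \cite{GH} treated unequal links, using Brownian approximations. Guo et al. \cite{GNHKK} developed a second-order capacity region for ON-OFF channels. These results do not give decay exponents in the interior of the capacity region. Window requirements themselves go back to the $(m,k)$-firm deadlines of Hamdaoui and Ramanathan \cite{HR}.

Large-deviations optimal scheduling is well developed for queues. Stolyar and Ramanan \cite{SR} proved the optimality of largest weighted delay first. Venkataramanan and Lin \cite{VL} related overflow exponents to Lyapunov drift. Our policy borrows from this literature the idea of weighting each queue by its threshold, and the proof of Theorem~\ref{thm:policy} uses exponential drift in the manner of Hajek \cite{Hajek}. In those scheduling problems the arrivals and thresholds are given. Here they are design variables, and the main difficulty is to choose them so that a bound on debts matches a bound for a single window.

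\section{Conclusion}\label{sec:conclusion}

We have derived an explicit exponent $E(q)$ that limits the decay of the LoC under every policy. It is the exact reliability function for a known window, with arbitrary links and requirements. For sliding windows, WLDF attains it with equal links, with two requirement levels, and near positive points of the capacity boundary.

We have not proved that sliding windows attain $E(q)$ in every network. In the remaining cases, the optimal decay rate lies between $\sup_aR(a)$ and $E(q)$. The two agree whenever the linear system (\ref{eq:LP}) has a positive solution for $R=E(q)$. Whether it always has one is open.

\end{document}
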